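\documentclass[amsmath,amssymb,pra]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ei}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Limitations of local Hermitian matrices in graph partitioning: \\ A detectability gap at all but finitely many average degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-backtracking matrix detects a planted bisection of a sparse graph down to the Kesten--Stigum threshold without being told the average degree. We ask whether a Hermitian matrix can do the same. We consider any fixed rule that builds a Hermitian matrix with $k\times k$ blocks from neighborhoods of radius $R$. Couplings may have any sign or phase and any range up to $R$, and the norm may grow at most quadratically with the maximum degree. For the stochastic block model with two equal modules, we prove that there is an interval above the threshold in which the eigenvectors beyond the edge of the spectral band have vanishing overlap with the planted partition, unless the average degree lies in a finite set. The size of this set is bounded in terms of $k$ and $R$. Exceptions do occur. Any finite set of degrees can be served when $k$ is large enough, and a real symmetric matrix with one row per vertex, followed by a local linear readout, can attain the threshold at two different degrees.
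\end{abstract}

\maketitle

\section{Introduction}

A spectral method for graph partitioning converts a graph into a matrix and reads the modules from the eigenvectors whose eigenvalues stand apart from the spectral band. Its standard benchmark is the stochastic block model. With two equal modules, average degree $c$, and strength $\Gamma$ of the block structure, a partition correlated with the planted one can be found if and only if $c\Gamma^2>1$ \cite{Decelle,MNS,Massoulie}. This ultimate limit is the Kesten--Stigum (KS) threshold. A given matrix may lose the planted partition earlier, and the difference is its \textit{detectability gap}.

Kawamoto and Kabashima \cite{KK} estimated this gap for the unnormalized and normalized Laplacians with the replica method. They located the point at which the informative eigenvalue merges with the band. They concluded that the gap is present even without localized eigenvectors, and that it disappears only in the dense limit studied in \cite{NN}. Their work raises the question of how much can be gained by designing a better matrix.

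Three ways of closing the gap are known. The non-backtracking matrix \cite{Krzakala,BLM} is local and has no parameter, but it is not Hermitian. Self-avoiding walk matrices and graph powers \cite{Massoulie,Abbe} are symmetric, but their range grows with the graph size. The Bethe Hessian \cite{Saade} is symmetric and local, and it is now known to attain the KS threshold for every $c>1$ \cite{DM}; see also \cite{MRW,SZ,Hopkins}. However, it contains a parameter that is matched to the model, as does the closely related regularized Laplacian \cite{QR,DCT}.

In this paper, we show that such a concession cannot be avoided. A fixed local Hermitian matrix, whose norm is at most quadratic in the maximum degree, has informative eigenvectors beyond its band edge down to the KS threshold for only finitely many values of $c$. The matrix may couple vertices that are not adjacent, and it may have several components per vertex. The bound is also uniform: for a given radius and number of components, no choice of the matrix elements comes arbitrarily close to the threshold throughout an interval of degrees. The earlier negative results in the literature that we know of concern particular matrices \cite{KK,Krzakala,Abbe}, algorithms that label each vertex from its own neighborhood \cite{KMS}, or algorithms that tolerate a monotone adversary \cite{MPW}.

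The mechanism is as follows. Whether an informative eigenvalue leaves the band is decided by a first moment of the Green's function on a random tree, as in the cavity equations of \cite{KK} and the construction of \cite{DM}. Hermiticity bounds the second moment, and the Cauchy--Schwarz inequality between the two gives the KS threshold. To attain it, the Green's function must behave like $c^{-n/2}$ on essentially all paths of length $n$. Along a chain of degree-two vertices, however, a local matrix sees nothing that depends on $c$, and it has only finitely many decay rates available. The main difficulty is to exclude that a wrong rate on one chain is compensated elsewhere, since the Green's function has no sign and may be nearly singular at the band edge.

The paper proceeds as follows. Section~\ref{sec:model} fixes the model, and Sec.~\ref{sec:rules} defines local matrices and states the lower bound. We analyze a single chain in Sec.~\ref{sec:chain} and show in Sec.~\ref{sec:screen} that most chains are insensitive to distant parts of the tree. Section~\ref{sec:proof} completes the proof. In Sec.~\ref{sec:examples} we construct matrices with several exceptional degrees, and Sec.~\ref{sec:summary} is a summary. Auxiliary arguments are collected in the appendices.

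\section{Stochastic block model and its local limit}\label{sec:model}

Each of $N$ vertices receives an independent uniform label $\sigma_u=\pm1$. Given the labels, each pair $u,v$ is joined independently with probability $c(1+\Gamma\sigma_u\sigma_v)/N$. The constants $c>1$ and $|\Gamma|\le1$ are fixed as $N\to\infty$; in the usual notation, $\Gamma=(c_{\rm in}-c_{\rm out})/2c$. All matrices are built on the largest component. We write $A$ for the adjacency matrix and $D$ for the diagonal matrix of degrees.

Let $T$ be the Galton--Watson tree with Poisson($c$) offspring and root $o$, and let $|v|$ be the depth of $v$. Its labels form a Markov chain with $\E[\sigma_u\sigma_v\,|\,T]=\Gamma^{d(u,v)}$, where $d$ is the graph distance. We write $\Ei[F]=\E[F\,1\{T\text{ is infinite}\}]$, and we use three standard facts.

First, let $F(u)$ depend on a labeled ball of fixed radius around $u$ and be bounded by a polynomial in the size of that ball. Then $N^{-1}\sum_uF(u)\to\Ei F(o)$ in probability, where the sum runs over the largest component \cite{Hofstad}.

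Second, the mass transport principle $\Ei\sum_vF(T,o,v)=\Ei\sum_vF(T,v,o)$ holds for $F\ge0$ \cite{AL}.

Third, take a path $o=v_0,\dots,v_n=v$, called the \textit{spine}. Make each $v_j$ the root of an independent copy of $T$, called its \textit{bush}. If $\PP_n$ is the law of the resulting tree, then \cite{LPP}
\begin{equation}
\E\sum_{|v|=n}F(T,o,v)=c^n\,\E_nF(T,o,v).\label{spine}
\end{equation}

\section{Spectral method with a local matrix}\label{sec:rules}

A \textit{local matrix} of order $k$ and radius $R\ge1$ is a rule that assigns to each locally finite graph blocks $M_{uv}=M_{vu}^\dagger\in\mathbb{C}^{k\times k}$ with the following properties.
\begin{itemize}
\item[(i)] $M_{uv}=0$ if $d(u,v)>R$. Otherwise $M_{uv}$ depends only on the isomorphism class of the ball of radius $R$ around $u$, with $u$ and $v$ marked.
\item[(ii)] There is a constant $C_M$ such that $\|M\|\le C_M(1+d_{\max})^2$ on every graph of maximum degree $d_{\max}$.
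\end{itemize}
Matrix norms are operator norms unless marked otherwise. Examples are the adjacency matrix, both Laplacians, any real polynomial in a normalized or regularized Laplacian, and the Bethe Hessian
\begin{equation}
H(r)=(r^2-1)I+D-rA
\end{equation}
at a fixed $r$. The reduced non-backtracking matrix $\left(\begin{smallmatrix}0&D-I\\-I&A\end{smallmatrix}\right)$ meets every requirement except Hermiticity.

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $M$, with orthonormal eigenvectors $x_i$. The eigenvalue distribution $\rho_N=N^{-1}\sum_i\delta_{\lambda_i}$ converges weakly in probability to a deterministic measure $\rho$ (Appendix~\ref{app:limit}). The \textit{band edge} is $\lambda_*=\inf\operatorname{supp}\rho$. We discuss the bottom of the spectrum; the top is covered by passing to $-M$.

An eigenvector may be processed before it is compared with the labels. A \textit{readout} is a rule $a_{uv}\in\mathbb{C}^k$ that satisfies (i) for some radius $R_a$ and has $\sum_v\|a_{uv}\|$ uniformly bounded. The overlaps are recorded by the measure
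\begin{equation}
\mu_N=\frac1N\sum_i|\langle a^\dagger x_i,\sigma\rangle|^2\,\delta_{\lambda_i}.\label{overlap}
\end{equation}
For $k=1$ and $a=I$, the weight of $x_i$ measures the difference between its mean values on the two modules. This is the order parameter that defines the threshold in \cite{KK}. We say that $M$ \textit{detects} the partition if, for some readout and some $\lambda<\lambda_*$, the mass $\mu_N((-\infty,\lambda])$ does not tend to zero in probability.

Throughout, we set
\begin{equation}
b=2R+1,\qquad K=kb,\qquad q=4^K,\qquad n(k,R)=(Kq^2+1)q^2.
\end{equation}

\begin{theorem}\label{main}
For each local matrix $M$ of order $k$ and radius $R$, there is a set $\mathcal{E}_M\subset(0,\infty)$ of at most $n(k,R)$ points with the following property. Let $c>1$ and $\eta>0$ satisfy $|\ln(c/c')|\ge\eta$ for all $c'\in\mathcal{E}_M$. There is $\delta>0$, depending only on $k$, $R$, $c$, and $\eta$, such that for $c\Gamma^2\le1+\delta$:
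\begin{itemize}
\item[(a)] $M$ does not detect the partition.
\item[(b)] If $\rho$ has no atom at $\lambda_*$, then for every readout the total weight in Eq.~(\ref{overlap}) of the lowest $o(N)$ eigenvectors tends to zero in probability.
\end{itemize}
\end{theorem}

The case left out of (b) is the one in which a positive fraction of all eigenvalues accumulates at the edge.

Two consequences are immediate. First, fix any $n(k,R)+1$ distinct degrees above $1$, and let $\eta$ be half of their smallest logarithmic spacing. Whatever $M$ is, one of them is at logarithmic distance at least $\eta$ from $\mathcal{E}_M$. Hence \textit{there is a single $\delta>0$ such that every local matrix of order $k$ and radius $R$ fails to detect, at one of these degrees, for all $c\Gamma^2\le1+\delta$}.

Second, suppose that $\|M\|\le C(1+d_{\max})$ and that $\rho$ vanishes on a bounded open interval $(\lambda',\lambda'')$. Then $(M-\lambda')(M-\lambda'')$ is a local matrix of radius $2R$ with a nonnegative band edge. The conclusion of (a) therefore holds for the eigenvalues of $M$ in any compact part of this interior gap, with an exceptional set that depends on the gap.

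The proof occupies the next three sections. If $\lambda_*=-\infty$, then (a) is empty, and (b) follows because the second moment of $\mu_N$ converges. Otherwise we shift $M$ so that $\lambda_*=0$. By Lemma~\ref{density} in Appendix~\ref{app:limit}, $M$ is then nonnegative on finitely supported vectors on \textit{every} infinite tree.

For $B\ge2$, let $\chi$ be the indicator of the vertices within distance $R$ of which all degrees are at most $B$, and put $M_B=\chi M\chi$. This local matrix has radius $b$, couplings of range $R$, and bounded row sums. It equals $M$ on the two-sided infinite path and is nonnegative on infinite trees. For $\eps>0$ we define, on infinite trees,
\begin{equation}
\cA=M_B+\eps,\qquad \cC=\cA^{-1},\qquad G=\eps\,\cC,
\end{equation}
and we set $G=0$ on finite trees. Since $\|G\|\le1$,
\begin{equation}
\sum_v\|G_{ov}\|^2\le k.\label{second}
\end{equation}
The constants in Secs.~\ref{sec:chain}--\ref{sec:proof} do not depend on $B$ or $\eps$.

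\section{Green's function across a chain of degree-two vertices}\label{sec:chain}

A spine vertex other than $o$ and $v$ is \textit{bare} if its bush is a single vertex, which has probability $p=e^{-c}$. A \textit{chain} is a maximal string of at least $3b$ consecutive bare vertices. We denote its first $b$ vertices by $I^-$ and its last $b$ vertices by $I^+$, and we set $I=I^-\cup I^+$.

Let the tree be infinite. We vary the length of one chain through the values $mb$, $m\ge3$, and keep everything else fixed. Let $\Omega$ consist of the chain and the bushes of a fixed stretch of spine on each side of it; $\Omega=T$ is allowed. Let $\cA_\Omega$ be the principal submatrix on $\Omega$. We denote by $Q_\Omega(m)>0$ the determinant of the Schur complement of $\cA_\Omega$ onto the chain.

\begin{lemma}\label{transfer}
There is a $q\times q$ matrix $\cT(\eps)$, determined by $M$ and polynomial of degree at most $K$ in $\eps$, with the following property. For some $k\times k$ matrices $P(m)$,
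\begin{equation}
\|G_{ov}\|=\frac{\|P(m)\|}{Q_T(m)},\qquad
\frac{Q_T(m)}{Q_\Omega(m)}=\frac{\det(\cA_\Omega^{-1})_{II}}{\det\cC_{II}},\label{cramer}
\end{equation}
and the sequences $P(m)$ and $Q_\Omega(m)$ obey the linear recurrence given by the characteristic polynomial of $\cT(\eps)$.
\end{lemma}

\begin{pf}
We use the transfer-matrix method for banded determinants. Group the chain into $m$ cells of $b$ vertices, with coordinate spaces $V_1,\dots,V_m\cong\mathbb{C}^K$. The two sides of the chain are not coupled to each other, and they are coupled to the chain only through $I^-$ and $I^+$, respectively. The Schur complement $S$ is therefore block tridiagonal. Its block rows $2,\dots,m-1$ are those of $M+\eps$ on the infinite path, and its first and last block rows do not change with $m$.

The submatrix of $S$ on the cells $2,\dots,m-1$ does not depend on $\Omega$. Eliminating it gives the second identity. For $\Omega=T$, block inversion gives $G_{ov}=\alpha^\dagger(S^{-1})_{I^-I^+}\beta$, with $K\times k$ matrices $\alpha,\beta$ independent of $m$. The first identity follows with $P(m)=(-1)^{Km}\alpha^\dagger(\operatorname{adj}S)_{I^-I^+}\beta$.

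Now compute $\det S$ as the exterior product of its rows. The first block row gives $\psi\in\bigwedge(V_1\oplus V_2)$, a space of dimension $q$. Multiply $\psi$ by the $K$ rows of the second block row. No later row has a component in $V_1$, so only the terms containing the volume form of $V_1$ matter. Write their sum as $\mathrm{vol}_1\wedge\cT\psi$, with $\cT\psi\in\bigwedge(V_2\oplus V_3)$. After a shift of indices this defines $\cT$. Iteration shows that $\det S$ is a fixed linear function of $\cT^{m-2}$.

An element of $(\operatorname{adj}S)_{I^-I^+}$ is the determinant obtained by replacing a row of the last block with a coordinate vector of $V_1$. Moving that row to the front produces $(-1)^{Km}$ times a fixed sign, and the same computation applies. The Cayley--Hamilton theorem gives the recurrences.
\end{pf}

The available decay rates are thus ratios of eigenvalues of $\cT(\eps)$. We call $\eps$ \textit{good} if all nonzero eigenvalues $\zeta,\zeta'$ of $\cT(\eps)$ satisfy
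\begin{equation}
\Bigl|\ln|\zeta'/\zeta|-\tfrac b2\ln c\Bigr|\ge\eta/2.\label{good}
\end{equation}

\begin{lemma}\label{exceptional}
There is a set $\mathcal{E}_M$ of at most $n(k,R)$ points such that, for $c$ and $\eta$ as in Theorem~\ref{main}, the set $\{\ln\eps:\eps\text{ is not good}\}$ has Lebesgue measure at most $\Lambda=\Lambda(K,\eta)<\infty$.
\end{lemma}

\begin{pf}
Divide the characteristic polynomial of $\cT(\eps)$ by the highest power of its variable that divides it identically in $\eps$, and let $\zeta_i$ be the remaining roots. By symmetry in the roots,
\begin{equation}
F(\eps,x)=\prod_{i,j}(\zeta_ix-\zeta_j)=\sum_l\eps^lF_l(x)
\end{equation}
is a nonzero polynomial. Its degree in $x$ is at most $q^2$. Its degree in $\eps$ is at most $Kq^2$, because $\zeta_i=O(|\eps|^K)$ at infinity. Let $\mathcal{E}_M$ consist of the numbers $|z|^{2/b}$, where $z$ is a nonzero root of a nonzero $F_l$.

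Put $x_0=c^{b/2}$, and let $x$ lie in the annulus $|\ln|x/x_0||\le\eta/2$. For each root $z$ of a nonzero $F_l$, the ratio $|x-z|/\max(x_0,|z|)$ lies between two positive constants that depend only on $\eta$. Hence $|F_l(x)|$ is within a factor $C=C(K,\eta)$ of $f_l=|F_l(x_0)|$.

Suppose that any two of the nonzero numbers $f_l\eps^l$ differ by a factor of more than $C'=2C^2Kq^2$. Then one term dominates, so $F(\eps,\cdot)$ has no zero in the annulus. Every ratio $\zeta'/\zeta$ is a zero, and so $\eps$ is good. Each pair of indices excludes an interval of $\ln\eps$ of length at most $2\ln C'$.
\end{pf}

For good $\eps$, the next lemma shows that $c^{mb/2}P(m)$ and $Q_\Omega(m)$ cannot remain comparable. It holds for all initial values, which matters because we have no control over the boundary conditions of a chain. The proof is in Appendix~\ref{app:rates}.

\begin{lemma}\label{rates}
There is a finite set $\mathcal{M}\subset\{3,4,\dots\}$, depending only on $q$ and $\eta$, with the following property. Let $x(m)$ and $y(m)$, $m\ge3$, be sequences in complex normed spaces that obey monic linear recurrences of order at most $q$. Suppose that $|\ln|\xi/\xi'||\ge\eta/2$ for all nonzero characteristic roots $\xi$ of the first recurrence and $\xi'$ of the second. Then
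\begin{equation}
0<\|y(m)\|/4\le\|x(m)\|\le4\|y(m)\|\label{comparable}
\end{equation}
fails for some $m\in\mathcal{M}$.
\end{lemma}

\section{Screening of distant boundary conditions}\label{sec:screen}

To vary chain lengths freely, we use the measure $\sum_n\PP_n$ and fix the number $J\ge1$ of chains instead of $n$. The sequence of bushes then decomposes uniquely as
\begin{equation}
w_0,\ \ell_1,\ w_1,\ \dots,\ \ell_J,\ w_J.\label{word}
\end{equation}
Here $\ell_i$ is the length of chain $i$, and the $w_i$ are the strings of bushes that separate and surround the chains. Each inner string $w_1,\dots,w_{J-1}$ begins and ends with a nontrivial bush. The constraints on different entries are separate, so the measure is a product.

Each factor has finite mass, since long strings without a chain are exponentially unlikely. The masses of one inner string and one chain multiply to one, since in an infinite sequence of bushes a nontrivial bush is almost surely followed at some point by a complete chain. The total mass $Z_0$ is therefore independent of $J$. We denote the normalized measure by $\PP^{(J)}$. Under it the entries of (\ref{word}) are independent, and each $\ell_i$ has the law $\pi(\ell)=(1-p)p^{\ell-3b}$, $\ell\ge3b$.

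By looking for chains in disjoint stretches of $3b+2$ vertices, we also find $\alpha_0>0$ such that
\begin{equation}
\PP_n(J<\alpha_0n)\le Ce^{-\alpha_0n}.\label{many}
\end{equation}

Fix $L\ge2$. For $L<i\le J-L$, let $\Omega_i$ be the union of the bushes strictly between chains $i-L$ and $i+L$. Let $I_i=I_i^-\cup I_i^+$ be the ends of chain $i$. On an infinite tree, we call chain $i$ \textit{screened} if
\begin{equation}
\det(\cA_{\Omega_i}^{-1})_{I_iI_i}\ge\tfrac12\det\cC_{I_iI_i}.\label{screened}
\end{equation}
On a finite tree all chains count as screened. The left-hand side of (\ref{screened}) never exceeds $\det\cC_{I_iI_i}$, by Eq.~(\ref{schur}) below.

\begin{lemma}\label{screen}
For every $\theta>0$ there are $L$, $C$, and $\alpha_1>0$, depending only on $\theta$, $c$, $k$, and $R$, such that with $\PP^{(J)}$-probability at least $1-Ce^{-\alpha_1J}$ fewer than $\theta J$ of the chains $L<i\le J-L$ are unscreened.
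\end{lemma}

The reason is geometric, and it is similar in spirit to the decay of correlations for factors of i.i.d.\ on trees \cite{BSV}. A unit vector can have substantial weight in only a few branches, whereas the spine chooses among exponentially many.

\medskip
\begin{pf}
For a finite vertex set $V$, let $\Pi_V$ be the orthogonal projection onto $\cC^{1/2}\ell^2(V;\mathbb{C}^k)$. Removing $\partial=I^+_{i-L}\cup I^-_{i+L}$ decouples $\Omega_i$ from the rest of the tree. The Schur formula therefore gives, for $x$ supported on $I_i$,
\begin{equation}
\langle x,\cA_{\Omega_i}^{-1}x\rangle=\|\cC^{1/2}x\|^2-\|\Pi_\partial\,\cC^{1/2}x\|^2.\label{schur}
\end{equation}

Put $\kappa=1/(8\sqrt K)$. Let $U_i$ be the union of the bushes of the spine vertices within distance $L$ of chain $i$. Call chain $i$ \textit{confined} if $\|1_{U_i^c}\Pi_{I_i}\|\le\kappa$.

Suppose that chains $i-L$, $i$, and $i+L$ are confined. Their sets $U$ are disjoint, so unit vectors from the ranges of two different projections have inner product at most $2\kappa$ in modulus. Any $y$ in the range of $\Pi_\partial$ is a sum $y_-+y_+$ of vectors from the two outer ranges, and $\|y\|^2\ge(1-2\kappa)(\|y_-\|^2+\|y_+\|^2)$. Hence
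\[
\|\Pi_{I_i}y\|\le2\kappa(\|y_-\|+\|y_+\|)\le4\kappa\|y\|.
\]
By Eq.~(\ref{schur}), the ratio of the determinants in (\ref{screened}) is at least $(1-16\kappa^2)^{2K}\ge1/2$. Thus chain $i$ is screened.

It remains to count the unconfined chains. Root the tree at $o$. For a vertex $u$, consider the maximal string of non-root ancestors of degree two that immediately precedes it. If this string has length at least $3b$, let $I(u)$ consist of its first and last $b$ vertices. In that case, call a descendant $y$ at distance $L$ from $u$ \textit{heavy} if
\[
\|1_{T_y}\Pi_{I(u)}\|_{\rm HS}^2>\kappa^2/2,
\]
where $T_y$ is the subtree rooted at $y$ and HS denotes the Hilbert--Schmidt norm. Since $\Pi_{I(u)}$ has rank $2K$, each $u$ has at most $h=4K/\kappa^2$ heavy descendants at distance $L$. They are determined by the rooted tree, without reference to the spine. On finite trees no vertex is heavy.

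In Appendix~\ref{app:count} we deduce that, for each $\theta'>0$ and a suitable $L=L(\theta',c,h)$,
\begin{equation}
\PP_n(\text{at least $\theta'n$ spine vertices are heavy})\le CLe^{-n/L}.\label{heavy}
\end{equation}
If a chain is not confined, then the spine vertex $L+1$ steps after it is heavy, or the same holds with the roles of $o$ and $v$ exchanged. The law $\PP_n$ is invariant under this exchange.

If $\theta J$ chains are unscreened, at least $\theta J/3$ are unconfined. There are then at least $\theta J/6$ heavy spine vertices in one of the two orientations. We sum Eq.~(\ref{heavy}), with $\theta'=\theta\alpha_0/6$, over $J\le n\le J/\alpha_0$, and we sum Eq.~(\ref{many}) over $n>J/\alpha_0$. Dividing by $Z_0$ proves the lemma.
\end{pf}

\section{Detectability threshold of local Hermitian matrices}\label{sec:proof}

Equation~(\ref{second}) and the Cauchy--Schwarz inequality give $\E\sum_{|v|=n}\|G_{ov}\|\le\sqrt k\,c^{n/2}$. The central estimate improves this by an exponential factor.

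\begin{proposition}\label{decay}
There are $C$ and $\gamma>0$, depending only on $k$, $R$, $c$, and $\eta$, such that for all good $\eps$ and all $n$,
\begin{equation}
\E\sum_{|v|=n}\|G_{ov}\|\le C\,c^{n/2}e^{-\gamma n}.
\end{equation}
\end{proposition}

\begin{pf}
Let $X=c^{n/2}\|G_{ov}\|$. By Eq.~(\ref{spine}) we must show that $\E_nX\le Ce^{-\gamma n}$. By Eq.~(\ref{second}), $\sum_n\E_nX^2\le k$, and so $\E^{(J)}X^2\le k/Z_0$. For $n\ge1$,
\[
\E_nX\le Z_0\sum_{J\ge\alpha_0n}\E^{(J)}X+\bigl[k\,\PP_n(J<\alpha_0n)\bigr]^{1/2}.
\]
It thus suffices to prove $\E^{(J)}X<e^{-\gamma_1J}$ for $J\ge J_0$, where $\gamma_1>0$ and $J_0$ depend only on $k,R,c,\eta$. We drop the superscript $(J)$.

Let $\pi_0=\min_{m\in\mathcal{M}}\pi(mb)$. Take $L$ from Lemma~\ref{screen} with $\theta=\pi_0/8$, and let $\mathcal{B}$ be the exceptional event of that lemma. Suppose that $J\ge4L$ and $\E X\ge e^{-\gamma_1J}$. Let $\nu$ be the probability measure with density $X/\E X$. The Jensen and Cauchy--Schwarz inequalities give
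\begin{equation}
\mathrm{KL}(\nu\|\PP)\le\ln\frac{\E X^2}{(\E X)^2}\le2\gamma_1J+\ln\frac{k}{Z_0},
\qquad
\nu(\mathcal{B})\le Ce^{(\gamma_1-\alpha_1/2)J},\label{entropy}
\end{equation}
where KL is the relative entropy.

Fix $L<i\le J-L$. Let $Y$ consist of the entries of (\ref{word}) from $w_{i-L}$ to $w_{i+L-1}$, except $\ell_i$. The matrix $\cA_{\Omega_i}$ depends only on $Y$ and $\ell_i$. For $\nu$-almost every $Y$ we have $0<\E[X|Y]<\infty$, and we define
\[
\Psi(\ell)=\frac{\E[X\,|\,Y,\ell_i=\ell]}{\E[X|Y]},\qquad
\Psi'(\ell)=\frac{\E[X\,1\{i\text{ unscreened}\}\,|\,Y,\ell_i=\ell]}{\E[X|Y]}.
\]

For $\ell_i=mb$, put $\tilde X=XQ_T(m)/Q_{\Omega_i}(m)$. On finite trees we set $\tilde X=0$ and $P=0$; note that finiteness of the tree does not depend on $\ell_i$. By Eq.~(\ref{cramer}), $\tilde X\le X$ always, and $\tilde X\ge X/2$ when chain $i$ is screened. Therefore
\begin{equation}
\frac{\Psi(mb)-\Psi'(mb)}2\le\frac{\E[\tilde X\,|\,Y,\ell_i=mb]}{\E[X|Y]}\le\Psi(mb).\label{sandwich}
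\end{equation}

The middle term equals $\|x(m)\|/Q_{\Omega_i}(m)$, where
\[
x(m)=c^{mb/2}\,\frac{c^{(n-\ell_i)/2}P(m)}{\E[X|Y]}
\]
is regarded as a matrix-valued function of the entries other than $Y$ and $\ell_i$, with the $L^1$ norm. The number $n-\ell_i$ does not depend on $m$. By Lemma~\ref{transfer}, $x(m)$ obeys a recurrence with roots $c^{b/2}\zeta$, and $Q_{\Omega_i}(m)$ obeys one with roots $\zeta$, where $\zeta$ runs over the eigenvalues of $\cT(\eps)$.

Since $\eps$ is good, Lemma~\ref{rates} shows that the middle term of (\ref{sandwich}) lies outside $[1/4,4]$ for some $m\in\mathcal{M}$. For this $m$ we must have $|\Psi(mb)-1|+\Psi'(mb)\ge1/2$. Under $\nu$, the conditional law of $\ell_i$ given $Y$ is $\pi\Psi$. Summing against $\pi$ and integrating over $Y$, we obtain
\begin{equation}
\frac{\pi_0}2\le\|\nu_{Y,\ell_i}-\nu_Y\otimes\pi\|_1+\nu(i\text{ unscreened}),\label{single}
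\end{equation}
where subscripts denote marginals.

The first term on the right is at most $2\|\nu_{Y,\ell_i}-\PP_{Y,\ell_i}\|_1$. By Pinsker's inequality, this is at most $2\sqrt{2\mathrm{KL}_i}$, where $\mathrm{KL}_i$ is the relative entropy of these two marginals. The windows $(Y,\ell_i)$ are disjoint for indices in one residue class modulo $2L$. Relative entropy with respect to a product measure is superadditive, so $\sum_i\mathrm{KL}_i\le2L\,\mathrm{KL}(\nu\|\PP)$. Averaging (\ref{single}) over the $J-2L\ge J/2$ indices gives
\[
\frac{\pi_0}{2}\le2\sqrt{8L\,\mathrm{KL}(\nu\|\PP)/J}+2\theta+\nu(\mathcal{B}).
\]
Since $2\theta=\pi_0/4$, this contradicts (\ref{entropy}) when $\gamma_1$ is small and $J$ is large.
\end{pf}

We now restore the labels and prove Theorem~\ref{main}. Fix a readout $a$. For the bounded matrix $M_B$, the measure (\ref{overlap}) converges to a compactly supported measure $\mu^B$. By mass transport, its moments are
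\begin{equation}
\int\lambda^j\,d\mu^B=\Ei\bigl[(a\sigma)_o^\dagger(M_B^ja\sigma)_o\bigr]=\Ei\sum_v\Gamma^{|v|}(a^\dagger M_B^ja)_{ov}.\label{moments}
\end{equation}

The operator $G=\eps(M_B+\eps)^{-1}$ is analytic for $\operatorname{Re}\eps>0$, and $\|G\|\le1$ there. Define $g_n(\eps)=\Ei\sum_{|v|=n}(a^\dagger Ga)_{ov}$. Mass transport and the bound on the row sums of $a$ give
\begin{equation}
|g_n(\eps)|\le C_a\sum_{|j-n|\le2R_a}\E\sum_{|v|=j}\|G_{ov}\|.\label{gn}
\end{equation}
When $|\eps|$ exceeds the row sums of $M_B$, the Neumann series converges absolutely, and Eq.~(\ref{moments}) yields
\begin{equation}
\int\frac{\eps}{\lambda+\eps}\,d\mu^B(\lambda)=\sum_{n\ge0}\Gamma^ng_n(\eps).\label{series}
\end{equation}

Consider $c^{-n/2}g_n$ as an analytic function of $z=\ln\eps$ in the strip $|\operatorname{Im}z|<\pi/2$. By Eqs.~(\ref{second}) and (\ref{gn}), it is bounded by a constant $C_a'$. By Proposition~\ref{decay} and Lemma~\ref{exceptional}, after enlarging $C_a'$, it is bounded by $C_a'e^{-\gamma n}$ on the real axis outside a set of measure $\Lambda$.

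Apply the Poisson inequality for the logarithm of its modulus in the upper and lower halves of the strip. On the lines $\operatorname{Im}z=\pm\pi/4$ this gives
\begin{equation}
|g_n|\le C_a'\,c^{n/2}e^{-\gamma'n},\qquad\gamma'=\gamma\int_{|t|>\Lambda/2}\frac{dt}{\pi\cosh2t}>0.\label{sector}
\end{equation}
The three-lines theorem extends this bound to the whole sector $|\arg\eps|\le\pi/4$.

Set $1+\delta=e^{\gamma'}$, which depends only on $k$, $R$, $c$, and $\eta$. For $c\Gamma^2\le1+\delta$, the right-hand side of Eq.~(\ref{series}) converges uniformly in the sector. By the identity theorem, it agrees with the left-hand side both above and below the positive axis. The Stieltjes transform of $\mu^B$ thus extends analytically across $(-\infty,0)$, and so $\mu^B((-\infty,0))=0$.

By Lemma~\ref{untruncate} in Appendix~\ref{app:limit}, $\mu_N$ converges weakly in probability to $\mu=\lim_B\mu^B$, which is supported on $[0,\infty)$. This proves (a).

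For (b), let $\rho^B$ be the limiting eigenvalue distribution of $M_B$. For $\eps>0$,
\[
\E\sum_v\|G_{ov}\|^2\le\E\operatorname{tr}(G^2)_{oo}\le\int\frac{\eps}{\lambda+\eps}\,d\rho^B.
\]
We use this for the terms $n\le n_0$ of Eq.~(\ref{series}), and Eq.~(\ref{sector}) for the others. Letting $B\to\infty$ and then $\eps\to0$, we find
\[
\mu(\{0\})\le C(n_0)\,\rho(\{0\})^{1/2}+Ce^{-\gamma'n_0/2}
\]
for every $n_0$. Hence $\mu(\{0\})=0$ if $\rho(\{0\})=0$.

For any $\lambda>0$, the lowest $o(N)$ eigenvalues are below $\lambda$ with probability tending to one. Their total weight is thus asymptotically at most $\mu([0,\lambda])$, which vanishes as $\lambda\to0$. This completes the proof of Theorem~\ref{main}.

\section{Matrices that attain the threshold at prescribed degrees}\label{sec:examples}

We say that $M$ \textit{attains the threshold} at $c$ if it detects the partition for all $\Gamma>1/\sqrt c$ sufficiently close to $1/\sqrt c$. The next theorem shows that the exceptional set, and the dependence of $\delta$ on $k$, cannot be removed from Theorem~\ref{main}.

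\begin{theorem}\label{examples}
(a) For any $c_1,\dots,c_k>1$, a local matrix of order $k$ and radius $2$ attains the threshold at all of them.

(b) For $1<c_1<c_2$ and $\delta>0$, a local matrix of radius $2$ and order $1+\lceil\ln(c_2/c_1)/\ln(1+\delta)\rceil$ detects the partition whenever $c\in[c_1,c_2]$, $\Gamma>0$, and $c\Gamma^2\ge1+\delta$.

(c) If $c_1,c_2>1$ are distinct and $\sqrt{c_1c_2}$ is not an integer, a real local matrix of order $1$ and radius $4$ attains the threshold at both.
\end{theorem}

The building block is the Bethe Hessian with $r>1$. On an infinite tree, fix an end and let $u'$ be the neighbor of $u$ toward it. Then $\langle x,H(r)x\rangle=\sum_u|rx_u-x_{u'}|^2\ge0$. We use the bounded version
\[
\cH_r=\varphi H(r)\varphi=I-r\varphi A\varphi,\qquad\varphi=(D+r^2-1)^{-1/2}.
\]
Let $\mu$ be the limit of the measure (\ref{overlap}) for $\cH_r$ with $a=I$, and put $\eps_*=-\min\operatorname{supp}\mu$. The following lemma is a weak form, for the normalized matrix, of a result of Dong and McKenzie \cite{DM}. We include a short proof, which uses the same tree recursion as theirs.

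\begin{lemma}\label{bethe}
If $\sqrt c\le r<c\Gamma$, then $0<\eps_*\le c\Gamma/r-1$.
\end{lemma}

\begin{pf}
The matrix $1+r-\cH_r$ is positive semidefinite and has nonnegative elements. Expanding in its powers gives, for $\eps>0$,
\[
\Ei\sum_v\Gamma^{|v|}(\cH_r+\eps)^{-1}_{ov}=\int\sum_{j\ge0}\frac{(1+r-\lambda)^j}{(1+r+\eps)^{j+1}}\,d\mu(\lambda).
\]
This is finite for $\eps>\eps_*$ and infinite for $\eps<\eps_*$. On the tree,
\[
(\cH_r+\eps)^{-1}_{ov}=(\cH_r+\eps)^{-1}_{oo}\,\frac{\varphi_o}{\varphi_v}\prod_{j=1}^nt_{v_j},\qquad
t_u=\frac{r}{(1+\eps)(r^2+k_u)-r\sum_wt_w},
\]
where $w$ runs over the $k_u$ children of $u$, and $t$ is obtained by iteration from zero. The diagonal element lies between $1/(1+\eps)$ and $1/\eps$. By induction, $t_u\le1/[r(1+\eps)]$. The sum is therefore finite when $1+\eps>c\Gamma/r$, which gives the upper bound.

As $\eps\downarrow0$, $t_u$ increases to a limit $(1-\beta_u)/r$, where $\beta_u\ge0$ and $\beta_u=\sum_w\beta_w/(r^2+\sum_w\beta_w)$. If $\E\beta>0$, then $\E\beta<(c/r^2)\E\beta$, which is impossible. Thus $rt_u\to1$, and $\E[\ln^2(rt_u)]\to0$ by dominated convergence.

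Under $\PP_n$, the subtree at $v_j$ has density $Z_{n-j}/c^{n-j}$ with respect to the law of $T$, where $Z_l$ is the size of generation $l$. This density has second moment at most $c/(c-1)$. Hence $\E_n\sum_j|\ln(rt_{v_j})|\le n\,\omega(\eps)$, where $\omega(\eps)\to0$.

For large $n$, with probability at least $1/4$, the tree is infinite, the degree of $o$ is below a constant, and $\prod_jrt_{v_j}\ge e^{-2n\omega(\eps)}$. By Eq.~(\ref{spine}), the sum diverges once $e^{2\omega(\eps)}<c\Gamma/r$. Hence $\eps_*>0$.
\end{pf}

A direct sum of matrices $\cH_r$ has $\lambda_*\ge0$ by Lemma~\ref{density}. Part (a) follows by taking $r_j^2=c_j$, and part (b) by taking $r_j^2=c_1(1+\delta)^j$, $j=0,1,\dots$.

For (c), two Bethe Hessians must share one component per vertex. Put $r_i=\sqrt{c_i}$ and $H_i=H(r_i)/r_i$. Their difference is diagonal:
\[
\Delta=H_1-H_2=(r_1-r_2)\Bigl(I-\frac{D-I}{r_1r_2}\Bigr).
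\]
By our assumption, $|\Delta|$ is bounded below by a positive multiple of $D+I$. The matrices $\Theta_1=-\Delta^{-1}H_2$ and $\Theta_2=\Delta^{-1}H_1$ add up to the identity, and each annihilates the null vectors of one of the two Hessians. We define
\begin{equation}
M=\Theta_1^{\rm T}H_1\Theta_1+\Theta_2^{\rm T}H_2\Theta_2.\label{two}
\end{equation}
This rule has radius $4$ and is nonnegative on infinite trees. Substituting $\Theta_1=I-\Theta_2$ gives
\[
M=H_1+H_1\bigl[-2\Delta^{-1}+\Delta^{-1}(H_1+H_2)\Delta^{-1}\bigr]H_1.
\]

Take $\varphi$ and $\cH=\cH_r$ with $r=r_1$. The matrices $\varphi^{-2}\Delta^{-1}$ and $\varphi H_i\varphi$ are bounded uniformly over all graphs. It follows that $\varphi M\varphi$ is uniformly bounded, so that (ii) holds, and that
\[
\varphi M\varphi\preceq\cH/r_1+C\cH^2
\]
on every finite graph. Lemma~\ref{density} gives $\lambda_*\ge0$ for $M$.

Let $c=c_1$, and let $\Gamma$ be slightly above $1/\sqrt c$. Lemma~\ref{bethe} gives $0<\eps_*<1/(Cr_1)$, so $\lambda/r_1+C\lambda^2$ is negative near $-\eps_*$. By polynomial approximation, there is a real polynomial $f$ with $\int f(\lambda)^2(\lambda/r_1+C\lambda^2)\,d\mu<0$.

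For $a=\varphi f(\cH)$, the limit of $N^{-1}\langle a\sigma,Ma\sigma\rangle$ is then negative. By dominated convergence, it stays negative if we set to zero the rows of $a$ whose absolute sum exceeds a large constant. This makes $a$ a readout. The resulting measure $\mu_N$ for $M$ has a negative limiting first moment and a convergent second moment. It therefore keeps positive mass below some $\lambda<0$. Equation~(\ref{two}) is symmetric in the two indices, so the same holds at $c_2$. This proves Theorem~\ref{examples}.

\section{Summary}\label{sec:summary}

We have shown that a detectability gap of the kind estimated for Laplacians in \cite{KK} is shared by all local Hermitian matrices whose norm is at most quadratic in the maximum degree. In the stochastic block model with two equal modules, such a matrix attains the KS threshold at no more than $n(k,R)$ average degrees (Theorem~\ref{main}). The non-backtracking matrix attains it at every average degree. Additional components or longer couplings can supply more exceptional degrees (Theorem~\ref{examples}), but never infinitely many.

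The gap is caused by degree fluctuations. In regular graphs, where $c$ can be read at any vertex, the Laplacian threshold $(c-1)\Gamma^2=1$ found in \cite{KK} is the KS bound of the regular tree. With Poisson degrees, chains occur at every $c$, and the matrix has to commit to its decay rates on them.

Our result has several limitations. The width $\delta$ is governed by rare configurations and is very small, and we have not optimized $n(k,R)$. We have not treated eigenvalues embedded in the band. Finally, the overlap is linear in the eigenvector, so the theorem does not address the signs of the vanishingly small elements of a localized eigenvector.

\appendix

\section{Sequences that obey different recurrences}\label{app:rates}

We prove Lemma~\ref{rates}. Choose an integer $t$ such that $W=e^{t\eta/2}$ satisfies $q\,2^{q+1}W^{-1/2}<1/4$. Let $\mathcal{M}=\{3+q+tj:0\le j<2q\}$, and suppose that (\ref{comparable}) holds on $\mathcal{M}$.

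The sequences $x_j=x(3+q+tj)$ and $y_j=y(3+q+tj)$ obey the recurrences whose roots are the $t$th powers of the nonzero original roots. Let their orders be $n_1$ and $n_2$. Both are positive, since neither sequence vanishes. The moduli of roots from different recurrences now differ by a factor of at least $W$.

List the moduli of all these roots as $s_0\le\dots\le s_{n_1+n_2-1}$. Define weights by $\omega_0=1$ and $\omega_{j+1}=\omega_j\sqrt{s_js_{j+1}}$. Choose $j<n_1+n_2$ to maximize $\max(\|x_j\|,\|y_j\|)/\omega_j$, and call the maximum $U>0$. By symmetry, we may assume that $s_j$ belongs to the recurrence of $y$.

Let $r_1\le\dots\le r_{n_1}$ be the moduli that belong to $x$, and let $l$ of them be smaller than $s_j$. Write the recurrence of $x$ as
\[
\sum_{i=0}^{n_1}a_i\,x_{j-l+i}=0,\qquad a_{n_1}=1.
\]
All indices lie between $0$ and $n_1+n_2-1$, because $0\le j-l<n_2$.

The coefficients are elementary symmetric functions of the roots, so $|a_i|\le2^qr_{i+1}\cdots r_{n_1}$. In $a_l$, one product exceeds each of the others by a factor of at least $W^2$. Hence $|a_l|\ge\frac12r_{l+1}\cdots r_{n_1}$.

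For $i\ge1$ we have $r_{l+i}\ge s_{j+i}$ and $r_{l-i+1}\le s_{j-i}$. For every admissible $u\ge1$ it follows that
\begin{align*}
\frac{|a_{l+u}|\,\omega_{j+u}}{|a_l|\,\omega_j}&\le2^{q+1}\prod_{i=1}^u\frac{\sqrt{s_{j+i-1}s_{j+i}}}{r_{l+i}}\le2^{q+1}W^{-1/2},\\
\frac{|a_{l-u}|\,\omega_{j-u}}{|a_l|\,\omega_j}&\le2^{q+1}\prod_{i=1}^u\frac{r_{l-i+1}}{\sqrt{s_{j-i}s_{j-i+1}}}\le2^{q+1}W^{-1/2}.
\end{align*}
Indeed, in each product the first factor is at most $W^{-1/2}$ and the others are at most one. The recurrence now gives $\|x_j\|<U\omega_j/4$. On the other hand, (\ref{comparable}) gives $\|x_j\|\ge U\omega_j/4$, a contradiction.

\section{Number of paths through heavy vertices}\label{app:count}

We prove Eq.~(\ref{heavy}). Fix a residue modulo $L$, and cut the spine at the indices with that residue. This produces at most $n/L+2$ segments. For a segment of length $l\le L$, let $Z$ be the number of descendants at distance $l$ from its first vertex, and put $W=Z/c^l$. Let $\iota=1$ if $l=L$ and the last vertex is heavy, and $\iota=0$ otherwise.

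Given the rooted tree and the first vertex of a segment, the weights $1/(2Z)+\iota/(2h)$ sum to at most one over the possible last vertices. The products of these weights over all segments therefore sum to at most one over $|v|=n$. With $\Xi=c^L/(2h)$, Eq.~(\ref{spine}) gives
\[
\E_n\prod_{\rm segments}\Bigl(\frac1{2W}+\iota\,\Xi\Bigr)\le1.
\]

Under $\PP_n$, the variables $W$ depend on disjoint sets of bushes, and $\E_nW=c^{-l}(1+c+\dots+c^l)\le c/(c-1)$. Moreover, $\Xi^\iota\le[1/(2W)+\iota\,\Xi](1+2W)$. The Cauchy--Schwarz inequality yields
\[
\E_n\,\Xi^{\frac12\sum\iota}\le C_0^{(n/L+2)/2},\qquad C_0=1+\frac{2c}{c-1}.
\]

Choose $L$ so large that $C_0\Xi^{-\theta'}\le e^{-2}$. Markov's inequality then gives $\PP_n(\sum\iota\ge\theta'n/L)\le C_0e^{-n/L}$. A union bound over the $L$ residues proves Eq.~(\ref{heavy}).

\section{Removal of the degree cutoff}\label{app:limit}

We first note that $\|M_B\|\le C_M(1+B)^2$ on every graph. Indeed, $M_B$ is a compression of the matrix that the rule assigns to the subgraph induced by the vertices of degree at most $B$.

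\begin{lemma}\label{density}
The measure $\rho_N$ converges weakly in probability to $\rho=\lim_B\rho^B$. For $\lambda\in\mathbb{R}$, we have $\lambda\le\lambda_*$ if and only if $M-\lambda$ is nonnegative on finitely supported vectors on every infinite locally finite tree.
\end{lemma}

\begin{pf}
For $M_B$ the moments converge, and the limit $\rho^B$ is the trace of the spectral measure at $o$, averaged with $\Ei$. The rank of $M-M_B$ is at most $2k$ times the number of vertices with $\chi=0$. The limiting fraction of these vertices vanishes as $B\to\infty$, so interlacing gives the convergence.

If $M-\lambda$ is nonnegative on infinite trees, so are its truncations, and hence $\lambda_*\ge\lambda$.

Conversely, take a finitely supported vector on an infinite tree with Rayleigh quotient $\lambda'$. A large ball containing its support occurs around $o$, with $T$ infinite, with positive probability. The largest component therefore contains order $N$ copies of this ball. Each center is close to only a bounded number of other centers, so we can choose order $N$ copies of the vector whose supports are more than $R$ apart. By the min--max principle, $\rho((-\infty,\lambda'])>0$, and so $\lambda'\ge\lambda_*$.
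\end{pf}

\begin{lemma}\label{untruncate}
If every $\mu^B$ is supported on $[0,\infty)$, then $\mu^B$ has a weak limit $\mu$, and $\mu_N\to\mu$ weakly in probability.
\end{lemma}

\begin{pf}
We use the classical quasi-analytic argument for moment problems on a half-line \cite{Nussbaum}. The $j$th moment of $\mu_N$ converges in probability to $m_j=\Ei[(a\sigma)_o^\dagger(M^ja\sigma)_o]$.

Let $V$ be the number of vertices within distance $(j+1)R$ of $o$, and let $\hat d$ be their largest degree. For $j\ge1$, the integrand is at most $C^j(1+\hat d)^{2j}V^{1/2}$, both for $M$ and for $M_B$. Thus the moments of $\mu^B$ also tend to $m_j$.

We have $\E V\le C^j$ and $\E(1+\hat d)^{4j}\le C^j\,\E(2+\xi)^{4j}$, where $\xi$ is Poisson($c$). Since $\xi$ has all exponential moments, $|m_j|^{1/j}=o(j^2)$. Any measure $\mu'$ on $\mathbb{R}$ with these moments therefore integrates $\cosh(t\sqrt{|\lambda|})$ for all real $t$, and
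\[
\int\cos(t\sqrt\lambda)\,d\mu'(\lambda)=\sum_j\frac{(-1)^jt^{2j}m_j}{(2j)!}.
\]

A subsequential limit $\mu$ of $\mu^B$ is one such measure, and it is supported on $[0,\infty)$. The right-hand side is thus bounded in $t$. For $\lambda<0$ the integrand equals $\cosh(t\sqrt{|\lambda|})$, so no $\mu'$ can have mass on $(-\infty,0)$. Uniqueness of the cosine transform gives $\mu'=\mu$. The moments therefore determine $\mu$, and both convergences follow.
\end{pf}

\end{document}
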